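\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\IE}{IE}
\DeclareMathOperator{\CE}{CE}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{Limits of identification of intervention effects\\ under pairwise contagion without infection times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A vaccine can protect a recipient's contacts by preventing or delaying the recipient's infection, or by making that infection less transmissible. Cai, Loh and Crawford separated these natural contagion and infectiousness effects using infection times, and named the need for those times as a limitation. We determine how far this requirement can be relaxed when infection status is recorded only once. We use a nonparametric model of independent pairwise transmission on known contact graphs, with the same continuous laws in every cluster, in which earlier infection never reduces transmission. When the chance of transmitting by follow-up decreases strictly with infection time until it vanishes, we find the sharp bounds implied by clusters of all sizes and shapes. The bounds are governed by the latent period, and collapse to a point under positive contagion. Among positively contagious models, households of all sizes already give point identification, outside an explicit exceptional case. No fixed maximum size suffices for this class. For every $m$ we construct two positively contagious models whose binary outcomes have exactly the same distribution in every cluster of at most $m$ people, with infectiousness effects arbitrarily close to $+1/8$ and $-1/8$. The gap of $1/4$ is the largest possible even when only partnerships are observed.
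\end{abstract}

\section{Introduction}

When infection status is measured at the end of a trial, an infected vaccinee whose partner remains healthy has two explanations. The vaccine may have made the infection less transmissible, or it may have delayed the infection and left less time for transmission. These explanations have different consequences after the trial ends, and a record of who is infected seems unable to distinguish them.

Much of the causal theory for this problem concerns two-person partnerships. VanderWeele and Tchetgen Tchetgen \cite{vt} and Halloran and Hudgens \cite{hh} bounded infectiousness effects within principal strata. VanderWeele et al.\ \cite{vth} identified contagion and infectiousness effects by treating the partner's binary status as a mediator. Cai, Loh and Crawford \cite{clc} replaced this mediator by the partner's infection time, which allows transmission in both directions. Cai, Kenah and Crawford \cite{ckc} extended the approach to larger clusters. In both of the latter papers, binary outcomes identify single-world average outcomes, but the nonparametric formulas for cross-world effects use infection times. Ou and Nabi \cite{on} recently quantified the error made by discretizing a mediator in such formulas, and their correction uses the mediator's means within bins.

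A separate literature learns about transmission without times. Longini and Koopman \cite{lk} fitted household models to completed outbreaks, whose distribution does not depend on timing in standard models \cite{ludwig,ball}. Amin et al.\ \cite{amin} and Hoffmann and Caramanis \cite{hc} recovered contact graphs from the infected sets of completed cascades. These results do not address an outbreak observed in progress, under a vaccine whose effects vary with time in an unknown way.

In this paper, we show that the two limitations raised at the end of \cite{clc}, the need for infection times and the restriction to partnerships, are linked. We adopt the independent pairwise transmission suggested there for larger clusters \cite{kenah13,kenah15}. People who escape infection then reveal the distribution of their neighbors' infection times, but on two unknown clocks, one for each treatment. Cross-world effects depend on how the clocks are aligned, and the fact that transmission runs forward in time constrains the alignment. We use this constraint to obtain sharp bounds from clusters of unbounded size and to give conditions for point identification. We then show that, in the worst case, clusters of any bounded size do no better than partnerships.

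Synchronizing clocks by causal order is an old idea \cite{reichenbach}. Our retiming construction is analogous to the shifting argument of Lundelius and Lynch \cite{ll}, and Trouleau et al.\ \cite{trouleau} have estimated constant clock offsets in Hawkes processes from observed event times. Here the clocks are arbitrary increasing functions, and no event time is observed.

\section{Setting}

A cluster is a finite graph whose vertices are people, all uninfected at time $0$. Person $i$ has treatment $x_i\in\{0,1\}$. We scale time so that follow-up is at $t=1$, and assign the time $\infty$ to events that have not happened by then. A \emph{household} is a complete graph. A \emph{double star} is a partnership in which each partner also has any number of private contacts, adjacent to nobody else. We count stars and single individuals as double stars.

The time $W_i$ of infection from outside has distribution function $F_{x_i}$ on $[0,1]$, and $S_a=1-F_a$. Suppose a person with treatment $a$ is infected at time $w$. Let $K_{ab}(w,s)$ be the probability that they have made no infectious contact by time $s$ with a given neighbor who has treatment $b$. For each ordered pair of neighbors, let $U_{ji}$ be uniform on $(0,1)$, and define the contact time
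\[
C_{ji}(w)=\inf\{s\in[0,1]:K_{x_jx_i}(w,s)\le U_{ji}\},\qquad C_{ji}(\infty)=\infty .
\]
Infection reaches $i$ by the fastest route:
\begin{equation}\label{eq:path}
T_i=\min\; C_{j_{r-1}j_r}\circ\cdots\circ C_{j_0j_1}(W_{j_0}).
\end{equation}
The minimum is over self-avoiding paths $j_0,\dots,j_r=i$ with $r\ge0$. We observe the graph, the treatments, and $Y_i=\ind{T_i\le1}$. Covariates are omitted.

\subsection{Assumptions}

\begin{assumption}[Independent pairwise transmission]\label{as:pair}
Given the graph and the assigned treatments, all $W_i$ and $U_{ji}$ are independent. The functions $\theta=(F_a,K_{ab})_{a,b}$ are the same in every cluster.
\end{assumption}

When hazards exist, Assumption \ref{as:pair} says that hazards from different sources add. In a partnership it gives the exclusion and exchangeability conditions of \cite{clc}.

\begin{assumption}[Regularity and monotonicity]\label{as:reg}
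Each $F_a$ is continuous and strictly increasing, with $F_a(0)=0$ and $F_a(1)<1$. Each $K_{ab}:[0,1]^2\to(0,1]$ is continuous, nondecreasing in $w$, nonincreasing in $s$, and equal to $1$ when $s\le w$.
\end{assumption}

Let $\M$ be the class of models satisfying Assumptions \ref{as:pair} and \ref{as:reg}. No proportional hazards or stationarity condition is imposed. Write $e_{ab}(w)=K_{ab}(w,1)$ for the probability of escaping contact through follow-up, with $e_{ab}(\infty)=1$, and let $c_{ab}=1-e_{ab}$. Put $M_a=e_{a0}e_{a1}$ and $z_a=\min\{w:M_a(w)=1\}$. A person with treatment $a$ who is infected after $z_a$ cannot transmit before follow-up.

\begin{assumption}[Persistent infectiousness]\label{as:strict}
For $a=0,1$, the function $M_a$ is strictly increasing on $[0,z_a]$.
\end{assumption}

We impose Assumption \ref{as:strict} only where stated, and only on the true model. It permits latency and decaying infectiousness. It excludes a fixed infectiousness profile that can run its whole course before follow-up.

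\begin{defn}[Positive contagion]
A model in $\M$ is positively contagious if $K_{ab}(w,s)<K_{ab}(w',s)$ for all $a,b$ and all $w<w'\le s\le1$. The class of these models is $\M_+$.
\end{defn}

This is the condition in \cite{clc} that controlled contagion effects are positive, required here under every allocation and at every time up to follow-up. It implies Assumption \ref{as:strict} with $z_0=z_1=1$.

\subsection{Causal estimands}

The estimands are the partnership effects of \cite{clc}. Let $Y_i(t;w,(b,a))$ be the outcome of $i$ when $x_i=b$, $x_j=a$, and the partner's external infection time is set to $w$. Its mean is $F_b(1)+S_b(1)c_{ab}(w)$. The natural infectiousness and contagion effects are therefore
\begin{equation}\label{eq:effects}
\IE(t,b)=S_b(1)\int_0^1(c_{1b}-c_{0b})\,dF_0,\qquad
\CE(t,(b,a))=S_b(1)\int_0^1c_{ab}\,(dF_0-dF_1).
\end{equation}
Binary outcomes in partnerships determine $S_b(1)$ and $\int c_{ab}\,dF_a$. What remains is the cross-world term
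\[
\psi_b=\int_0^1c_{1b}\,dF_0 ,
\]
together with its counterpart in which the two treatments exchange roles.

\begin{defn}[Identified set]
Two models agree on a collection of graphs if, on each graph and under each allocation, they give the same joint distribution of binary outcomes. The identified set of an estimand at $\theta$ is its range over models in $\M$ that agree with $\theta$.
\end{defn}

\section{Identification of natural effects from binary outcomes}

Consider a partnership with $x_1=0$ and $x_2=1$. For $u,s\in[0,1]$, define
\begin{gather*}
\Delta(u,s)=S_0(u)S_1(s)-\Pr(T_1>u,\,T_2>s),\\
s_-(u)=\min\{s:K_{10}(s,u)=1\},\qquad s_+(u)=\max\{s:K_{01}(u,s)=1\}.
\end{gather*}
The functions $s_\pm$ are nondecreasing, and $s_-(u)\le u\le s_+(u)$. A preliminary result describes when the two infection times look independent. All proofs appear in the Appendix.

\begin{lem}\label{lem:band}
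For $\theta\in\M$, we have $\Delta(u,s)\ge0$, with equality if and only if $s_-(u)\le s\le s_+(u)$.
\end{lem}

The joint survival function thus factors exactly at pairs of times that cannot be linked by transmission. Under positive contagion, these are the pairs with $s=u$. Factorization can be recognized after each time axis has been distorted separately, and this leads to the first main result.

\begin{thm}[Sharp bounds from clusters of all sizes]\label{thm:sharp}
Suppose $\theta\in\M$ satisfies Assumption \ref{as:strict}. For any collection of finite graphs containing all double stars, the identified set of $\psi_b$ is an interval with endpoints
\[
\psi_b^-=\int_0^1c_{1b}\big(s_+(u)\big)\,dF_0(u),\qquad
\psi_b^+=\int_0^1c_{1b}\big(s_-(u\wedge z_0)\big)\,dF_0(u).
\]
The identified sets of $\IE(t,b)$ and $\CE(t,(b,1))$ are its images under \eqref{eq:effects}.
\end{thm}

We do not assert that the endpoints are attained. Every interior value is attained by a model that agrees with the truth on every finite graph. Hence no enlargement of the clusters and no randomization design can improve the bounds.

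\begin{cor}\label{cor:point}
Suppose the observed graphs include all double stars.
\begin{enumerate}
\item[(a)] If $\theta\in\M_+$, every effect in \eqref{eq:effects} is point identified.
\item[(b)] Suppose $\theta\in\M$ has $K_{ab}(w,s)=\exp\{-\Gamma_{ab}((s-w-\ell)_+)\}$, where $0\le\ell<1$ and each $\Gamma_{ab}$ is continuous and strictly increasing from $0$. Then Theorem \ref{thm:sharp} applies with
\[
s_+(u)=(u+\ell)\wedge1,\qquad s_-(u)=(u-\ell)_+,\qquad z_0=1-\ell ,
\]
and $\IE(t,b)$ is point identified if and only if the latent period $\ell$ is zero.
\end{enumerate}
\end{cor}

Part (a) holds even though $F_0$ and $F_1$ are not identified, since a common change of time leaves binary outcomes unchanged. The distributions over which \cite[Corollary 1]{clc} integrates need not be recoverable for the integral to be recoverable. In part (b), the competing models change the delay of transmission between differently treated people, which Assumption \ref{as:reg} permits.

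Lemma \ref{lem:band} also weakens the data requirement for partnerships themselves.

\begin{cor}[Uncalibrated markers]\label{cor:marker}
Suppose that in partnerships under all allocations we observe each $Y_i$ and, for those infected, $h_{x_i}(T_i)$. Here $h_0$ and $h_1$ are unknown, continuous and strictly increasing. Then the effects in \eqref{eq:effects} are identified within $\M_+$.
\end{cor}

An exact marker of infection recency would therefore suffice, even if vaccination changed its calibration in an unknown way.

Households are harder than double stars, because an uninfected member responds only to the total exposure from all the others. Let $H_a=-\log S_a$ and $g_a=-\log e_{a0}$. Call a model \emph{exceptional} if, for some constant $\lambda$, both $g_0+\lambda H_0$ and $g_1+\lambda H_1$ are constant on a common interval of positive length.

\begin{thm}[Identification from households]\label{thm:house}
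Suppose $\theta,\theta'\in\M_+$ agree on households of all sizes, and $\theta$ is not exceptional. Then they have the same natural contagion and infectiousness effects.
\end{thm}

This result needs no infection times, no infection order and no designated index case. Because household members are exchangeable, the data consist of the numbers of treated and untreated members and the number of each who are infected.

\section{A lower bound for clusters of bounded size}

The preceding theorems use arbitrarily large clusters. The second main result shows that this cannot be avoided, even approximately, if identification is to hold throughout $\M_+$.

\begin{thm}[Bounded clusters]\label{thm:lower}
For every $m\ge2$ and $\delta>0$, there are $\theta^+,\theta^-\in\M_+$ that agree on every graph with at most $m$ vertices and satisfy
\[
\IE_{\theta^+}(t,0)>\tfrac18-\delta,\qquad \IE_{\theta^-}(t,0)<-\tfrac18+\delta .
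\]
In neither model does treatment ever increase the external hazard. Conversely, any two models in $\M$ that agree on partnerships have values of $\IE(t,0)$ within $1/4$ of each other.
\end{thm}

In other words, the worst-case diameter of the identified set over $\M_+$ is exactly $1/4$ for every finite maximum size $m\ge2$, although it is zero when all graphs are available. The agreement is exact. Consequently, with any number of independent clusters of bounded size and any rule for allocating treatment, every estimator based on binary outcomes has worst-case mean absolute error at least $1/8$ over $\M_+$.

In the construction, transmission soon after infection is positive but weak. If hazards are bounded above and below, larger clusters do narrow the identified set.

\begin{thm}\label{thm:rate}
Suppose the external hazards of $\theta$ lie in $[1/R,R]$, and $K_{ab}(w,s)=\exp\{-\int_0^{s-w}\gamma_{ab}\}$ for $s\ge w$, with $1/R\le\gamma_{ab}\le R$. For $m\ge4$, the identified set of $\IE(t,b)$ from double stars with at most $m$ people has diameter at most $Cm^{-1/2}$, where $C$ depends only on $R$.
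\end{thm}

The competing models in Theorem \ref{thm:rate} range over all of $\M$ and need not obey the hazard bounds.

\section{Application: a hypothetical vaccine trial}

Consider the HIV vaccine trial simulated in \cite[Section 6]{clc}, without covariates. There $H_1=e^{\beta_0}H_0$ and $g_1=e^{\sigma}g_0$, so a contagious model can be exceptional only if $\beta_0=\sigma$. Every contagious scenario in that study lies in $\M_+$ and has $\beta_0\ne\sigma$. By Theorem \ref{thm:house}, its natural effects are identified within $\M_+$ from binary outcomes in households of all sizes. The analyst need not know that hazards are proportional.

To see the effect of latency, take the scenario with follow-up at two years, untreated external hazard $0.2$, untreated transmission hazard $10$, and $e^\sigma=0.5$. Delay the onset of infectiousness by $\ell$ years, so that
\[
F_0(w)=1-e^{-0.2w},\qquad c_{00}(w)=1-e^{-10(2-\ell-w)_+},\qquad c_{10}(w)=1-e^{-5(2-\ell-w)_+}.
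\]
Evaluating the integrals in Theorem \ref{thm:sharp} on this time scale gives the following values.

\begin{center}
\begin{tabular}{ccc}
\hline
$\ell$ (years) & True $\IE(2,0)$ & Sharp bounds from all graphs\\
\hline
$0$ & $-0.0096$ & $-0.0096$\\
$0.04$ & $-0.0096$ & $-0.0134$ to $-0.0056$\\
$0.10$ & $-0.0097$ & $-0.0194$ to $+0.0013$\\
\hline
\end{tabular}
\end{center}

Latency barely changes the true effect. With a latent period of about two weeks, binary outcomes still identify its sign. With one of about five weeks, no collection of clusters does.

\section{Discussion}

Under independent pairwise transmission and positive contagion, the natural effects of \cite{clc} do not require infection times for identification. This improvement has two limits. A latent period leaves the interval in Theorem \ref{thm:sharp}, however large the clusters are. A bound on cluster size leaves a worst-case ambiguity of $1/4$, however large the bound is.

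The positive results rely on Assumption \ref{as:pair}, which excludes unmeasured variation in infectiousness and contact rates that change with cluster size. Their proofs also use rare events in large clusters, so they should not be read as recommending a trial without infection times. The counterexamples, by contrast, remain valid in every larger model class.

Two questions are left open. We do not know whether households identify the effects in the exceptional case of Theorem \ref{thm:house}, although double stars do. We also do not know whether the exponent $1/2$ in Theorem \ref{thm:rate} is optimal.

\appendix
\section{Proofs}

Primes on model quantities refer to a competing model $\theta'$. A \emph{time change} is an increasing homeomorphism of $[0,1]$, extended to fix $\infty$.

\begin{proof}[Proof of Lemma \ref{lem:band}]
Let $s\le u$. By \eqref{eq:path}, the event $\{T_1>u,T_2>s\}$ equals $\{W_1>u,\ W_2>s,\ C_{21}(W_2)>u\}$. Hence
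\begin{equation}\label{eq:delta}
\Delta(u,s)=S_0(u)\int_s^u\{1-K_{10}(w,u)\}\,dF_1(w).
\end{equation}
The integrand is continuous, nonnegative and nonincreasing, and $F_1$ is strictly increasing. So $\Delta(u,s)=0$ exactly when $K_{10}(s,u)=1$, that is, when $s\ge s_-(u)$. The case $s\ge u$ is symmetric, and gives the condition $K_{01}(u,s)=1$.
\end{proof}

The next identity is a fixed-time version of the one underlying final size equations \cite{ball}.

\begin{lem}\label{lem:escape}
Partition a cluster into $A$ and $B$, and let $T^A,Y^A$ be the outcomes with $B$ deleted. Then
\[
\Pr(Y_A=y,\,Y_B=0)=\prod_{k\in B}S_{x_k}(1)\cdot
\E\Big[\ind{Y^A=y}\prod_{j\in A,\,k\in B,\,j\sim k}e_{x_jx_k}(T_j^A)\Big].
\]
\end{lem}

\begin{proof}
Consider the first entry into $B$ of a path in \eqref{eq:path}. We see that $Y_B=0$ exactly when $W_k=\infty$ for every $k\in B$ and $C_{jk}(T_j^A)=\infty$ for every edge from $A$ to $B$. On this event $Y_A=Y^A$. The variables $W_k$ and $U_{jk}$ involved are independent of each other and of $T^A$.
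\end{proof}

A distribution on a compact subset of Euclidean space is determined by its moments. Single individuals determine $S_a(1)$. Varying $B$ in Lemma \ref{lem:escape} therefore shows the following.
\begin{enumerate}
\item[(E1)] Stars determine the law of $e_{ab}(W)$ for $W\sim F_a$. So do households.
\item[(E2)] Double stars determine the law of $(M_0(T_1),M_1(T_2))$ in a partnership with $x_1=0$, $x_2=1$. To get its moments, give each partner equally many treated and untreated contacts.
\item[(E3)] Households determine the law of $\sum_jg_{x_j}(T_j)$ in each household. To get the moments of $\prod_j e_{x_j0}(T_j)$, add untreated members.
\end{enumerate}

\begin{lem}\label{lem:clock}
Suppose $\theta,\theta'\in\M$ agree on all stars or on all households. Then $\rho_a=(F_a')^{-1}\circ F_a$ is a time change and $e'_{ab}\circ\rho_a=e_{ab}$. With $\phi=\rho_1^{-1}\circ\rho_0$,
\begin{equation}\label{eq:psi}
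\psi_b'=\int_0^1c_{1b}(\phi(u))\,dF_0(u).
\end{equation}
If $\phi$ is the identity, the two models have the same effects \eqref{eq:effects}.
\end{lem}

\begin{proof}
We have $F_a'(1)=F_a(1)$, so $\rho_a$ is a time change. On $(0,F_a(1)]$, the continuous nondecreasing function $e_{ab}\circ F_a^{-1}$ is the quantile function of $e_{ab}(W)$. By (E1), it equals $e'_{ab}\circ(F_a')^{-1}$. The other claims follow by changing variables in the integrals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
First, we prove the bounds. Let $\theta'$ agree with $\theta$ on all double stars, and take $\rho_a,\phi$ from Lemma \ref{lem:clock}. For $u<z_a$, Assumption \ref{as:strict} and the identity $M_a'\circ\rho_a=M_a$ give
\[
T>u\iff M_a(T)>M_a(u),\qquad T'>\rho_a(u)\iff M_a'(T')>M_a(u).
\]
By (E2), it follows that $\Delta(u,s)=\Delta'(\rho_0(u),\rho_1(s))$ for $u<z_0$ and $s<z_1$. When $s=\phi(u)$, the two arguments of $\Delta'$ coincide, so it vanishes. Lemma \ref{lem:band} yields
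\begin{equation}\label{eq:inband}
s_-(u)\le\phi(u)\le s_+(u)\qquad\text{whenever } u<z_0 \text{ and } \phi(u)<z_1 .
\end{equation}

Suppose $c_{1b}(\phi(u))<c_{1b}(s_+(u))$ for some $u$. Then $s_+(u)<\phi(u)\wedge z_1$. In particular $K_{01}(u,1)<1$, so $u<z_0$. Choose $s$ strictly between $s_+(u)$ and $\phi(u)\wedge z_1$. Applying \eqref{eq:inband} at $\phi^{-1}(s)<u$ gives $s\le s_+(\phi^{-1}(s))\le s_+(u)$, a contradiction. Thus $\psi_b'\ge\psi_b^-$ by \eqref{eq:psi}.

For $u<z_0$ we have $K_{10}(\phi(u),u)=1$, either by \eqref{eq:inband} or because $\phi(u)\ge z_1$. The equality also holds at $u=z_0$, by continuity if $z_0>0$ and trivially if $z_0=0$. Hence $\phi(u)\ge\phi(u\wedge z_0)\ge s_-(u\wedge z_0)$ for every $u$, and $\psi_b'\le\psi_b^+$.

Second, we construct models that agree with $\theta$ on every graph. If $z_0<1$, fix $0<\delta<1-z_0$. Let $\mu(s)=s\wedge z_0$ on $[0,1-\delta]$, and continue $\mu$ linearly to $\mu(1)=1$. If $z_0=1$, let $\mu$ be the identity. Define $K^\delta_{10}(w,s)=K_{10}(w,\mu(s))$ and $K^\delta_{ab}=K_{ab}$ otherwise. Since $\mu(s)\le s$, this model lies in $\M$. It postpones only contacts that reach an untreated person after $z_0$, and keeps them within follow-up. No path in \eqref{eq:path} can continue at a finite time after such a contact, so every $Y_i$ is unchanged.

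Now let $\phi$ be any time change with
\begin{equation}\label{eq:admissible}
s_-(\mu(u))\le\phi(u)\le s_+(u)\qquad(0\le u\le1).
\end{equation}
Let $h_0$ be the identity and $h_1=\phi$, and put
\[
F_a'=F_a\circ h_a,\qquad K'_{ab}(w,s)=K^\delta_{ab}(h_a(w),h_b(s)).
\]
Condition \eqref{eq:admissible} says that $K'_{10}(u,u)=K'_{01}(u,u)=1$. The other parts of Assumption \ref{as:reg} are inherited, so $\theta'\in\M$. We may take $W_i'=h_{x_i}^{-1}(W_i)$ and $C'_{ji}=h_{x_i}^{-1}\circ C^\delta_{ji}\circ h_{x_j}$. The time changes then cancel along each path in \eqref{eq:path}, so $T_i'=h_{x_i}^{-1}(T_i^\delta)$ and $Y_i'=Y_i$. The value of $\psi_b'$ is \eqref{eq:psi}.

Third, we find the range of these values. The time changes satisfying \eqref{eq:admissible} form a convex set containing the identity, so their values \eqref{eq:psi} form an interval containing $\psi_b$. Let $f:[0,1]\to[0,1]$ be nondecreasing with $f(u)\ge u$. Then
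\[
\phi_n(u)=\frac un+\Big(1-\frac1n\Big)\min\Big\{nu,\ \inf_{v\in[0,1]}\big(f(v)+n|u-v|\big)\Big\}
\]
is a time change lying between the identity and $f$. It converges to $f$ at every continuity point in $(0,1)$, and hence $F_0$-almost everywhere. Reflection of both axes gives the same conclusion when $f(u)\le u$. Apply this to $s_+$ and to $s_-\circ\mu$, use dominated convergence, and let $\delta\to0$. The attained values approach both $\psi_b^-$ and $\psi_b^+$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
In (a), $s_\pm(u)=u$ and $z_0=1$, so $\psi_b^-=\psi_b^+$. Exchanging the treatments identifies $\int c_{0b}\,dF_1$. In (b), the formulas follow from the definitions, and $c_{1b}$ is strictly decreasing on $[0,1-\ell]$. If $\ell>0$, then $c_{1b}(s_-(u))>c_{1b}(s_+(u))$ for every $u<1-\ell$, so $\psi_b^+>\psi_b^-$. If $\ell=0$, part (a) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:marker}]
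Give uninfected people the marker $\infty$. When both partners have treatment $a$, both markers exceed $h_a(w)$ with probability $S_a(w)^2$. Each marker can therefore be converted to $F_{x_i}(T_i)$. This makes $\Delta$ a known function of $(F_0(u),F_1(s))$. By Lemma \ref{lem:band}, its zero set is the graph of $F_1\circ F_0^{-1}$, so all infection times can be placed on the common scale $F_0(T_i)$. On that scale $F_0$ and $F_1$ are known, and the identity
\[
\Pr(T_j\le w,\,Y_i=0\mid x_i=b,x_j=a)=S_b(1)\int_0^we_{ab}\,dF_a
\]
determines the continuous function $e_{ab}$. The integrals \eqref{eq:effects} do not depend on the common scale.
\end{proof}

For $v\in[0,1]$, write $H_v=(1-v)H_0+vH_1$ and $g_v=(1-v)g_0+vg_1$.

\begin{lem}\label{lem:ld}
Let $\theta\in\M_+$ and let $v$ be rational. Put $D_n=\sum_jg_{x_j}(T_j)$ in a household of $n$ people, of whom exactly $vn$ are treated. For $0<w<1$, as $n\to\infty$ through such sizes,
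\[
-\tfrac1n\log\Pr\{D_n\le ng_v(w)\}\longrightarrow H_v(w).
\]
\end{lem}

\begin{proof}
With probability $e^{-nH_v(w)}$ nobody is infected by time $w$, and then $D_n\le ng_v(w)$. This gives one inequality.

For the other, fix $0<\eta<w/2$ and put
\[
\kappa=\max_{a,b}K_{ab}(w-2\eta,w-\eta)<1,\qquad
\delta=\frac{g_v(w-\eta)-g_v(w)}{\max_ag_a(0)}>0 .
\]
If $N$ people are uninfected at time $w-\eta$, then $D_n\ge ng_v(w-\eta)-N\max_ag_a(0)$. So $D_n\le ng_v(w)$ implies $N\ge\delta n$.

Let $A=\{j:W_j\le w-2\eta\}$. Summing over the possible sets $A$ gives
\[
\Pr(|A|<\sqrt n)\le\exp\{-nH_v(w-2\eta)+O(\sqrt n\log n)\}.
\]
If $T_i>w-\eta$, then $U_{ji}<\kappa$ for every $j\in A$. Conditioning on the external times and summing over the possible sets of uninfected people gives
\[
\Pr(|A|\ge\sqrt n,\ N\ge\delta n)\le2^n\kappa^{\delta n^{3/2}},
\]
which decays faster than any exponential in $n$. Let $n\to\infty$ and then $\eta\to0$.
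\end{proof}

The next proof uses classical facts about doubly ruled surfaces \cite{hcv}. Three pairwise skew lines in real projective three-space lie on a nonsingular quadric. A line with three points on the quadric is contained in it. The lines on the quadric form two disjoint closed families, and distinct lines in one family do not meet.

\begin{proof}[Proof of Theorem \ref{thm:house}]
Take $\rho_a,\phi$ from Lemma \ref{lem:clock}. It suffices to show that $\phi$ is the identity. Let $p_a=(H_a,g_a)$, so that $p_a'\circ\rho_a=p_a$. By (E3) and Lemma \ref{lem:ld}, the curve $\{(H_v(w),g_v(w)):0\le w\le1\}$ is the same in both models for rational $v$. By continuity this holds for every $v\in[0,1]$. Thus
\begin{equation}\label{eq:curves}
\{(1-v)p_0(w)+vp_1(w):w\in[0,1]\}=\{(1-v)p_0(u)+vp_1(\phi(u)):u\in[0,1]\}.
\end{equation}
In $\mathbb{R}^3$, let $L(w)$ be the line through $(p_0(w),0)$ and $(p_1(w),1)$. Let $L'(u)$ be the line through $(p_0(u),0)$ and $(p_1(\phi(u)),1)$. Within the slab $\mathbb{R}^2\times[0,1]$, these lines have two properties.
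\begin{enumerate}
\item[(i)] Distinct lines $L(w)$ are disjoint, as are distinct lines $L'(u)$. This is because $H_0$ and $H_1$ are strictly increasing.
\item[(ii)] If $w$ is strictly between $u$ and $\phi(u)$, then $L(w)$ meets $L'(u)$. Indeed, their first coordinates agree at some height $v\in(0,1)$, and the first coordinate determines a point of the curve \eqref{eq:curves}.
\end{enumerate}

Suppose $\phi$ is not the identity, and let $J$ be a component of $\{u:\phi(u)\ne u\}$. Then $\phi$ maps $J$ onto itself and fixes its endpoints. We treat the case $\phi(u)>u$ on $J$. The other case is the same with the order reversed.

First, if $w_1<w_2<\phi(w_1)$ in $J$, then $L(w_1)$ and $L(w_2)$ are skew. Suppose instead that they lie in a plane $\Pi$. Each $L'(u)$ with $\phi^{-1}(w_2)<u<w_1$ meets them at distinct points, so it lies in $\Pi$. Each $L(w)$ with $w_1\le w\le w_2$ meets these lines $L'(u)$ at distinct points, so it too lies in $\Pi$. The sections of $\Pi$ at heights $0$ and $1$ are then parallel lines containing $p_0([w_1,w_2])$ and $p_1([w_1,w_2])$. This makes $\theta$ exceptional, contrary to hypothesis.

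Next choose $w_1<w_2<w_3<\phi(w_1)$ in $J$, and let $\mathcal Q$ be the quadric containing the three skew lines $L(w_k)$. By (i) and (ii), it contains $L'(u)$ for $\phi^{-1}(w_3)<u<w_1$. For any interval $(u_1,u_2)\subset J$, the same three-point argument gives two implications:
\begin{itemize}
\item If $\mathcal Q$ contains $L'(u)$ for $u\in(u_1,u_2)$, it contains $L(w)$ for $w\in(u_1,\phi(u_2))$.
\item If $\mathcal Q$ contains $L(w)$ for $w\in(u_1,u_2)$, it contains $L'(u)$ for $u\in(\phi^{-1}(u_1),u_2)$.
\end{itemize}
The forward and backward iterates of any point of $J$ under $\phi$ converge to the endpoints of $J$. So $\mathcal Q$ contains $L(u)$ and $L'(u)$ for all $u\in J$, and by continuity for all $u\in\bar J$.

By connectedness, the lines $L(u)$, $u\in\bar J$, belong to a single family on $\mathcal Q$, and so do the lines $L'(u)$. By (ii), these families are different. But $L(u)=L'(u)$ at an endpoint of $J$, a contradiction.
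\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Partnerships determine $S_0(1)$ and $\int c_{00}\,dF_0$, and $0\le\psi_0\le F_0(1)$. So models that agree on partnerships have effects within $S_0(1)F_0(1)\le1/4$ of each other.

For the construction, we start with two models that agree because early transmission is absent. We then add weak transmission at all times and cancel the resulting discrepancy exactly. It is convenient to work on an interval $[0,t]$, which can be rescaled afterwards. Fix $0<\varepsilon<1/4$.

\emph{Step 1: a finite-dimensional representation.}
Let $\alpha_0,\alpha_1,\gamma$ be positive piecewise constant rates on $[0,t]$. Let $q_0,q_1$ be continuous and nonincreasing, with values in $[0,1)$, and zero on $[t-1,t]$. For $s\ge w$, put
\[
S_a(s)=e^{-\int_0^s\alpha_a},\qquad
K_{ab}(w,s)=e^{-\int_w^s\gamma}\,\{1-q_a(w)(s-t+1)_+\}.
\]
This model is positively contagious. Its epidemic can be generated as follows. A person with treatment $a$ who is infected at $w$ marks each outgoing edge independently with probability $q_a(w)$. They make contacts along every edge at rate $\gamma$. Along each marked edge they make one further contact, at an independent uniform time in $[t-1,t]$.

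Until time $t-1$, the infected people and marked edges form a finite Markov chain. Its generator is a polynomial in the current value of $\xi=(\alpha_0,\alpha_1,\gamma,q_0,q_1)$, and is linear in the vector of three rates. Let $Q(\xi)$ be the direct sum of these generators over all graphs with at most $m$ vertices and all allocations. The transition matrix solves
\begin{equation}\label{eq:ode}
\dot P(s)=P(s)Q(\xi(s)),\qquad P(0)=I .
\end{equation}
Two such models agree on all these graphs if they have the same $P(t-1)$ and the same rates on $[t-1,t]$.

Let $\mathfrak g$ be the matrix Lie algebra generated by $\{Q(\xi):\xi\in\mathbb{R}^5\}$, and let $d=\dim\mathfrak g$. Let $\mathbb G$ be the connected Lie subgroup with this algebra, given its own manifold structure. Equation \eqref{eq:ode} is a left-invariant equation on $\mathbb G$. Its solutions therefore lie in $\mathbb G$ and depend smoothly, as elements of $\mathbb G$, on the parameters used below.

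\emph{Step 2: a correction of full rank.}
We claim that there are $\xi_1,\dots,\xi_d$ and $\tau\in(0,\infty)^d$ with the following properties:
\begin{itemize}
\item Each $\xi_k$ has $1<\alpha_1<\alpha_0<2$ and $1<\gamma<2$.
\item For $a=0,1$, we have $\varepsilon>q_a(\xi_1)>\dots>q_a(\xi_d)>0$.
\item We have $\sum_k\tau_k<\varepsilon$, and $\Phi_d(\tau)=e^{\tau_1Q(\xi_1)}\cdots e^{\tau_dQ(\xi_d)}$ has derivative of rank $d$ at $\tau$.
\end{itemize}
We follow Krener's accessibility argument \cite{krener}, taking care to keep the $q_a$ decreasing. Suppose the claim holds with $k<d$ in place of $d$. Under $\Phi_k$, a small neighborhood of the chosen $\tau$ maps onto a $k$-dimensional submanifold $N$ of $\mathbb G$. For $k=0$, take $N=\{I\}$.

The permitted choices of $\xi_{k+1}$ form a nonempty open subset of $\mathbb{R}^5$. Since $Q$ is polynomial, its values on this set span the same space as all its values, and so generate $\mathfrak g$. If all the corresponding vector fields $P\mapsto PQ(\xi_{k+1})$ were everywhere tangent to $N$, their iterated brackets would be too. That would force $k\ge d$. So some permitted field fails to be tangent at some point $\Phi_k(\tilde\tau)$ of $N$. With this choice, $\Phi_{k+1}$ has rank $k+1$ at $(\tilde\tau,0)$, and hence at $(\tilde\tau,\tau_{k+1})$ for small $\tau_{k+1}>0$. The claim follows by induction.

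\emph{Step 3: the two models.}
Let $t=2d+5$, and let $\eta>0$ be a small parameter. Let $r^+$ interpolate linearly between $(0,0)$, $(2,\varepsilon)$ and $(3,1)$. Let $r^-$ interpolate linearly between $(0,0)$, $(1,1-\varepsilon)$ and $(3,1)$. On $[0,3]$, the model $\theta^\pm$ has
\[
\gamma=\eta,\qquad
\alpha_0=\begin{cases}\log2&\text{on }[1,2]\\ \varepsilon&\text{elsewhere,}\end{cases}\qquad
\alpha_1=\varepsilon\,\dot r^\pm,\qquad q_0=\tfrac12,\qquad q_1=1-\varepsilon-(1-2\varepsilon)r^\pm .
\]
Write $P^\pm(\eta)$ for the transition matrix over $[0,3]$. At $\eta=0$, people evolve independently. Untreated people have the same schedule in both models. So do treated people, after the substitution $r=r^\pm(s)$. Hence $P^+(0)=P^-(0)$.

Divide $[3,t-1]$ into $2d+1$ unit intervals. On interval number $2k$, use the marking probabilities of $\xi_k$, and its rates multiplied by $\tau_k^\pm$. On the odd-numbered intervals, set all three rates to $\eta$ and interpolate the $q_a$ linearly, ending at zero. On $[t-1,t]$, set all rates to $\eta$. The $q_a$ are then continuous and nonincreasing, and $\alpha_1\le\alpha_0$ throughout.

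Write $\Psi(\eta,\tau^\pm)$ for the transition matrix over $[3,t-1]$, so that $\Psi(0,\cdot)=\Phi_d$. Set $\tau^+=\tau$, and consider the equation
\[
P^-(\eta)\,\Psi(\eta,\tau^-)=P^+(\eta)\,\Psi(\eta,\tau)
\]
in the $d$-dimensional manifold $\mathbb G$. It holds at $(\eta,\tau^-)=(0,\tau)$. By Step 2, the derivative of the left side in $\tau^-$ is invertible there. The implicit function theorem gives a solution $\tau^-(\eta)$ for all small $\eta$, with $\tau^-(\eta)\to\tau$.

Choose $\eta>0$ so small that $t\eta\le\varepsilon$ and the coordinates of $\tau^-(\eta)$ are positive with sum below $\varepsilon$. Both models are then positively contagious. By Step 1, they agree on every graph with at most $m$ vertices.

\emph{Step 4: the effects.}
In both models, $\int_0^t\gamma\le3\varepsilon$, and the integral of $\alpha_0$ outside $[1,2]$ is at most $5\varepsilon$. So $S_0(t)=\frac12+O(\varepsilon)$. Also $F_0$ gives mass $\frac12+O(\varepsilon)$ to $[1,2]$ and mass $O(\varepsilon)$ to the rest of $[0,t]$. On $[1,2]$, we have $q_1\ge1-2\varepsilon$ in $\theta^+$ and $q_1\le2\varepsilon$ in $\theta^-$. Therefore
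\[
\IE_{\theta^\pm}(t,0)=S_0(t)\int_0^te^{-\int_w^t\gamma}\{q_1(w)-q_0(w)\}\,dF_0(w)=\pm\tfrac18+O(\varepsilon),
\]
with absolute constants. Taking $\varepsilon$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $k=\lfloor(m-2)/2\rfloor$, and let $\theta'\in\M$ agree with $\theta$ on the stated graphs. The constant $C$ depends only on $R$ and may change from line to line. We use Freud's one-sided approximation theorem \cite{freud} in the following form. For each interval $I\subset[0,1]$, there is a polynomial $P$ of degree at most $k$ with $P\ge\mathbf 1_I$ on $[0,1]$ and $\int_0^1(P-\mathbf 1_I)\le C/k$.

Consider a partnership with $x_1=0$ and $x_2=1$. By Lemma \ref{lem:escape}, the two models give the same moments of $(e_{0b}(T_1),e_{1b}(T_2))$ on each event $\{Y=y\}$, up to degree $k$ in each coordinate. Under $\theta$, the functions $e_{ab}$ are bi-Lipschitz, so on each such event the coordinates of the infected partners have a density bounded by $C$. Majorize the indicator of a rectangle by a product of Freud polynomials in those coordinates. This gives
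\begin{equation}\label{eq:rect}
{\Pr}'\{(e'_{0b}(T'_1),e'_{1b}(T'_2))\in I_1\times I_2\}\le\Pr\{(e_{0b}(T_1),e_{1b}(T_2))\in I_1\times I_2\}+C/k .
\end{equation}
The same argument for stars, applied to half-lines and their complements, shows that the distribution functions of $e_{ab}(W)$ and $e'_{ab}(W')$ differ by at most $C/k$.

Single individuals give $F_a'(1)=F_a(1)$, so $\rho_a$ and $\phi$ can be defined as in Lemma \ref{lem:clock}. Put $\tilde e_{ab}=e'_{ab}\circ\rho_a$. Both $e_{ab}(w)$ and $\tilde e_{ab}(w)$ are quantiles at level $F_a(w)$. Since $F_a$ and $e_{ab}$ are bi-Lipschitz,
\begin{equation}\label{eq:quant}
|\tilde e_{ab}(w)-e_{ab}(w)|\le C/k\qquad\text{for } C/k\le w\le1 .
\end{equation}
It follows that $\Pr\{T_1\le u,\ e_{0b}(T_1)\ge\tilde e_{0b}(u)\}\le C/k$ for every $u$. For $u<C/k$ this holds simply because $T_1$ has bounded density. The same bound holds for $T_2$ with $e_{1b}$.

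Let $s=\phi(u)$. By Lemma \ref{lem:band} for $\theta'$, and then \eqref{eq:rect},
\begin{align*}
S_0(u)S_1(s)&={\Pr}'\{T_1'>\rho_0(u),\ T_2'>\rho_1(s)\}\\
&\le\Pr\{e_{0b}(T_1)\ge\tilde e_{0b}(u),\ e_{1b}(T_2)\ge\tilde e_{1b}(s)\}+C/k\\
&\le\Pr(T_1>u,\ T_2>s)+C/k .
\end{align*}
So $\Delta(u,\phi(u))\le C/k$. Equation \eqref{eq:delta}, its symmetric counterpart and the hazard bounds give $\Delta(u,s)\ge(u-s)^2/C$. Hence $|\phi(u)-u|\le Ck^{-1/2}$ for every $u$. Finally $\psi_b'=\int_0^1\{1-\tilde e_{1b}(\phi(u))\}\,dF_0(u)$, so \eqref{eq:quant} and the Lipschitz bounds give $|\psi_b'-\psi_b|\le Ck^{-1/2}$. The result follows from \eqref{eq:effects}.
\end{proof}

\end{document}
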